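# Tight Information Distillation Bounds for Multiclass Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of the information that an input carries about a $Q$-class label survives, in the worst case, when the input is optimally quantized to $M$ values. Let $\beta$ be the mutual information before quantization and let $L=\ln(1/\beta)$. For $\beta$ below a numerical constant, the worst ratio of information kept to information lost is
$$(1+M/L)^{2/(Q-1)}-1,$$
up to universal constant factors. The fraction that can be kept was previously characterized only for two classes. In particular, $2^{O(Q)}\ln(1/\beta)$ values always keep half of the information, whereas the bound of Bhatt, Nazer, Ordentlich and Polyanskiy asks for roughly $(\ln(Q/\beta))^{(Q-1)/2}$. We also determine the information kept over the whole range $0<\beta\le\ln Q$, and the worst additive loss for all $Q$ and $M$, again up to universal constants.

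## 1 Introduction

Many learning methods replace a rich input by one of a few symbols before they predict a label. A decision tree does so at every split [1], as do word clustering for text categorization [2], supervised codebooks in vision [3] and the hard version of the information bottleneck [4]. Under the logarithmic loss, the value of such a representation is its mutual information with the label. A basic question is how many symbols are needed to keep a given share of that information.

For two classes the answer is known. Bhatt, Nazer, Ordentlich and Polyanskiy [5] showed that order $\ln(1/\beta)$ symbols are sufficient, and sometimes necessary, to keep a constant fraction of a small mutual information $\beta$. This result and its relatives underlie sample complexity bounds for binary testing under communication constraints [6,7,8]. For $Q$ classes, they showed that roughly $(\ln(Q/\beta))^{\eta(Q-1)}$ symbols keep a fraction $\eta$, with no matching converse. This left open whether the power of the logarithm must grow with the number of classes.

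We show that the power is always one, and we give matching bounds in all three parameters. The geometric scales that produce the logarithm come from the binary theory [5,6]. Our main observation is that all classes can share one scale, so the logarithm is paid once. The converse shows that a symbol is useful at essentially one scale only. To our knowledge, these are the first tight bounds on the fraction of information that a quantizer can keep about a multiclass label.

Section 2 fixes notation and relates quantizers to codebooks. Section 3 states and proves the main theorem. Section 4 treats highly informative inputs and applies the results to two problems from the literature. Section 5 closes with remaining questions.

## 2 Distilled Information

### 2.1 Notation

The input $X$ takes values in an arbitrary measurable space and the label $Y$ in $\{1,\dots,Q\}$. We assume $Q\ge2$ and set $d=Q-1$. The prior is the vector $\pi$ with $\pi_q=\mathbb P(Y=q)$, and the posterior is the random vector $P_X$ with $P_X(q)=\mathbb P(Y=q\mid X)$.

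Logarithms are natural. We write $A\lesssim B$ when $A\le CB$ for a numerical constant $C$ that depends on no parameter, and $A\asymp B$ when also $B\lesssim A$. The Euclidean norm is $\|\cdot\|$, and $|p|$ is the sum of the entries of $p$.

Let $\varphi(r)=r\ln r-r+1$. For nonnegative vectors, not necessarily normalized, put
$$K(p\|c)=\sum_q\Big(p_q\ln\frac{p_q}{c_q}-p_q+c_q\Big)=\sum_q c_q\,\varphi(p_q/c_q),$$
with the usual conventions at zero. Thus $I(X;Y)=\mathbb E K(P_X\|\pi)$. We only consider vectors $p$ for which $K(p\|\pi)$ is finite, as is almost surely the case for $P_X$.

For $M\ge 2$, an $M$-level *quantizer* is a measurable map $h$ from the input space to $\{1,\dots,M\}$. The *distilled information* is
$$I_M=\sup_h I(h(X);Y).$$

### 2.2 Quantizers versus Codebooks

Given $h$, let $\bar P_m=\mathbb E[P_X\mid h(X)=m]$. The chain rule gives
$$I(X;Y)-I(h(X);Y)=\mathbb E K(P_X\|\bar P_{h(X)}).\tag{1}$$
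For any nonnegative vectors $c_1,\dots,c_M$, expanding the definition of $K$ gives the identity behind Bregman clustering [9]:
$$\mathbb E K(P_X\|c_{h(X)})=\mathbb E K(P_X\|\bar P_{h(X)})+\mathbb E K(\bar P_{h(X)}\|c_{h(X)}).$$
The last term is nonnegative. Define the *gain* of a codeword $c$ at $p$ by
$$g(p,c)=K(p\|\pi)-K(p\|c).$$
Letting $h$ pick a codeword of largest gain proves the following.

**Proposition 1.** *For every codebook $\mathcal C$ of at most $M$ nonnegative vectors,*
$$I_M\ge\mathbb E\max_{c\in\mathcal C}g(P_X,c).$$

The bound may be averaged over a random codebook independent of $X$. The codeword $\pi$ has gain zero, so including it replaces every gain by its positive part.

## 3 Deriving Tight Bounds on the Distilled Information

### 3.1 Worst-Case Distillation

Following [5], we measure a quantizer against the information that was available to it.

**Definition 1.** *For $0<\beta\le\ln Q$, let $G=G(Q,M,\beta)$ be the infimum of $I_M$ over all pairs $(X,Y)$ with $Q$ classes and $I(X;Y)=\beta$.*

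From now on,
$$L=\max\{1,\ln(1/\beta)\},\qquad t=\min\Big\{1,\frac{\ln(1+M/L)}{Q}\Big\},\qquad T=(1+M/L)^{2/d}.$$

For converses, it is enough to find a pair with $I(X;Y)\ge\beta$. Indeed, erase $X$ independently with probability $1-\theta$, where $\theta=\beta/I(X;Y)$. The new pair has information $\beta$. Revealing the erasure flag shows that its distilled information is at most $\theta I_M$. Hence
$$G/\beta\le I_M/I(X;Y)\qquad\text{whenever } I(X;Y)\ge\beta.\tag{2}$$

### 3.2 Scalar and Probabilistic Inequalities

For $r\ge0$,
$$(\sqrt r-1)^2\le\varphi(r)\le(r-1)^2,\qquad \varphi(r)\le|r-1|\sqrt{1+r}.\tag{3}$$
The first two bounds follow from $1-1/x\le\ln x\le x-1$, at $x=\sqrt r$ and $x=r$ respectively. For the third, $\varphi(r)\le1-r$ when $r\le1$, and $\varphi(r)\le(r-1)\ln r\le(r-1)\sqrt r$ when $r\ge1$.

We also use three classical facts.

- **Khintchine's inequality [10].** For a vector $\sigma$ of independent uniform signs, $\mathbb E|\langle\sigma,u\rangle|\ge\|u\|/\sqrt2$.
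- **Hoeffding's lemma [11].** A centered variable $V$ with values in an interval of length one satisfies $\mathbb Ee^{\lambda V}\le e^{\lambda^2/8}$.
- **Maclaurin's inequality.** If $r_1,\dots,r_Q\ge0$ have average one and $S$ is a uniformly random $n$-subset of $\{1,\dots,Q\}$, then $\mathbb E\prod_{q\in S}r_q\le1$.

### 3.3 Distillation Bound

**Theorem 1.** *For all $Q,M\ge2$ and $0<\beta\le\ln Q$,*
$$G\gtrsim t\beta\qquad\text{and}\qquad\beta-G\lesssim\beta/T.\tag{4}$$
*If $\beta\le1/48$, both bounds are tight: $G\asymp t\beta$ and $\beta-G\asymp\beta/T$. In that range,*
$$\frac{G}{\beta-G}\asymp\Big(1+\frac{M}{\ln(1/\beta)}\Big)^{2/(Q-1)}-1.$$

*Proof (sketch).* The details are in Section 3.4. There are three steps.

1. **One scale.** Consider posteriors at divergence about $D$ from the prior. We keep a fraction of order $k/Q$ with $2^{O(k)}$ codewords, and lose a fraction $O(\varepsilon)$ with $O(1/\varepsilon)^{d/2}$ codewords.
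2. **Few scales.** All divergences above one can be treated as a single scale, and so can all those below $\beta/2$. This leaves $O(L)$ scales.
3. **Converse.** We spread the information evenly over order $L$ scales and $d$ dimensions. A quantizer must then divide its levels among the scales.

The last formula follows from the others because $t\asymp\min\{1,\ln T\}\asymp1-1/T$. ∎

*Remark 1.* The quantity $T-1$ is the ratio of variance kept to variance lost on the rate-distortion curve of a standard $d$-dimensional Gaussian, at rate $\ln(1+M/L)$. The worst pair thus behaves like $L$ Gaussian sources that share the $M$ levels. For $M=2$ and small $\beta$, the theorem says that the best binary split has worst-case information gain of order $\beta/(QL)$.

*Remark 2.* The codebooks that prove (4) are drawn from laws depending only on $\pi$, $\beta$ and $M$. They are not fitted to the distribution of the posteriors.

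### 3.4 Proof of Theorem 1

In the first two lemmas, $p$ and $\pi$ are arbitrary nonnegative vectors in $\mathbb R^n$, and gains are taken relative to this $\pi$. This lets us apply them to blocks of classes.

**Lemma 1.** *Let $\tilde\pi\ge\pi$ have positive entries, and let $0<\lambda\le\min_q\sqrt{\tilde\pi_q}$. Put $c_q=\pi_q\exp(\lambda\sigma_q/\sqrt{\tilde\pi_q})$ with independent uniform signs $\sigma_q$, and $u_q=(p_q-\pi_q)/\sqrt{\tilde\pi_q}$. Then*
$$\mathbb E\,g(p,c)_+\ge\lambda\|u\|/3-n\lambda^2.$$

*Proof.* Write $a_q=\lambda\sigma_q/\sqrt{\tilde\pi_q}\in[-1,1]$. Since $e^a-1\le a+a^2$ on this interval,
$$g(p,c)=\sum_q\big(p_qa_q-\pi_q(e^{a_q}-1)\big)\ge\lambda\langle\sigma,u\rangle-n\lambda^2.$$
By symmetry and Khintchine's inequality, $\mathbb E\langle\sigma,u\rangle_+\ge\|u\|/3$. ∎

Random signs do poorly on very rare classes. The next lemma handles these by raising their prior mass.

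**Lemma 2.** *For every $D>0$ there is a random codeword $c$, whose law depends only on $\pi$ and $D$, with the following property. If $\kappa=K(p\|\pi)$ and $w=|p|+|\pi|$ satisfy*
$$\tfrac12\min\{\kappa,w\}\le D\le\kappa,$$
*then $\mathbb E\,g(p,c)_+\ge\kappa/(2592\,n)$.*

*Proof.* Let $\tilde\pi_q=\pi_q+D/(36n)$ and $\lambda=\sqrt D/(36n)$. These satisfy the conditions of Lemma 1. With probability $1/2$ take $c=\tilde\pi$, and otherwise take the codeword of Lemma 1.

If $K(p\|\tilde\pi)\le\kappa/2$, the first choice has gain at least $\kappa/2$ and we are done. Otherwise, let $\chi^2=\sum_q(p_q-\tilde\pi_q)^2/\tilde\pi_q$. By (3) and Cauchy–Schwarz,
$$\kappa/2<K(p\|\tilde\pi)\le\min\big\{\chi^2,\ \chi\sqrt{w+D/36}\big\}.$$
By assumption, $\kappa\le2D$ or $w\le2D$. In either case we get $\chi\ge\kappa/(3\sqrt D)$.

Moreover, $\sum_q(\tilde\pi_q-\pi_q)^2/\tilde\pi_q\le D/36$. The triangle inequality and $D\le\kappa$ therefore give
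$$\|u\|\ge\chi-\sqrt D/6\ge\kappa/(6\sqrt D).$$
By Lemma 1, the second choice has expected positive gain at least
$$\frac{\kappa}{648n}-\frac{D}{1296n}\ge\frac{\kappa}{1296n}.\qquad∎$$

We now return to probability vectors in $\mathbb R^Q$. For $0<D\le1$, let
$$\mathcal B_D=\big\{p:\ \min\{K(p\|\pi),2\}\le2D\big\}.$$
Note that $\mathcal B_1$ contains every posterior.

**Lemma 3.** *For $0<D\le1$ and an integer $1\le k\le Q$, there is a random codebook of at most $64^k$ vectors, containing $\pi$, such that every $p\in\mathcal B_D$ with $\kappa=K(p\|\pi)\ge D$ satisfies*
$$\mathbb E\max_c g(p,c)\gtrsim k\kappa/Q.$$

*Proof.* Split the classes into $k$ nonempty blocks of size at most $2Q/k$, and put $\delta=D/(2k)$. For each block $b$ and each $1\le j\le5k$, draw a vector $c^{b,j}$ on that block from Lemma 2, with parameter $j\delta$. Let $c^{b,0}$ be the restriction of $\pi$ to the block. The codebook consists of the concatenations $(c^{b,j_b})_b$ with $\sum_bj_b\le5k$. There are $\binom{6k}{k}\le64^k$ of them.

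Fix $p$, and let $\kappa_b,w_b$ be the quantities of Lemma 2 on block $b$. Then $\sum_b\kappa_b=\kappa$ and $\sum_bw_b=2$. Set $j_b=0$ if $\kappa_b<\delta$, and otherwise set
$$j_b=\max\big\{1,\lfloor\min\{\kappa_b,w_b\}/\delta\rfloor\big\}.$$
In the second case, $\frac12\min\{\kappa_b,w_b\}\le j_b\delta\le\kappa_b$, so Lemma 2 applies. Also,
$$\sum_bj_b\le k+\min\{\kappa,2\}/\delta\le5k.$$

Reset $j_b$ to zero on each block where the gain is negative. The resulting vector is still in the codebook. Gains add over blocks, so its expected gain is at least
$$\frac{k}{5184\,Q}\sum_{b:\kappa_b\ge\delta}\kappa_b\ \ge\ \frac{k}{5184\,Q}\Big(\kappa-\frac D2\Big)\ \ge\ \frac{k\kappa}{10368\,Q}.\qquad∎$$

For high accuracy we round square roots, a familiar device in divergence covering (see, e.g., [12]). Rounding upward keeps the constant independent of $Q$.

**Lemma 4.** *For $D,\varepsilon\in(0,1]$, there is a codebook of at most $(150/\sqrt\varepsilon)^d$ vectors such that every $p\in\mathcal B_D$ has a codeword $c$ with $K(p\|c)\le4\varepsilon D$.*

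*Proof.* Let $\tau=\sqrt{\varepsilon D/Q}$, $z_q(p)=\lceil\sqrt{p_q}/\tau\rceil$ and $c_q=\tau^2z_q(p)^2$. Since $c\ge p$, (3) gives
$$K(p\|c)\le\sum_{q:c_q>0}\frac{(c_q-p_q)^2}{c_q}\le4\sum_q(\sqrt{c_q}-\sqrt{p_q})^2\le4\varepsilon D.$$

It remains to count the vectors $y=z(p)-z(\pi)$. We have $\|\sqrt p-\sqrt\pi\|^2\le\min\{K(p\|\pi),2\}\le2D$, by (3) again. Hence
$$\|y\|_1\le\sqrt{2DQ}/\tau+Q\le3Q/\sqrt\varepsilon.$$

No two such vectors differ by a nonzero multiple of the all-ones vector $\mathbf 1$. Indeed, $z(p')\ge z(p)+\mathbf 1$ would force $p'_q>p_q$ for all $q$, which is impossible for probability vectors.

So $y$ is determined by $y-y_j\mathbf 1$, where $j$ minimizes $|y_j|$. This integer vector has a zero coordinate and $\ell_1$ norm at most $6Q/\sqrt\varepsilon\le12d/\sqrt\varepsilon$. Using $Q\le2^d$, the number of possibilities is at most
$$Q\,2^d\binom{\lfloor12d/\sqrt\varepsilon\rfloor+d}{d}\le\Big(\frac{52e}{\sqrt\varepsilon}\Big)^d\le\Big(\frac{150}{\sqrt\varepsilon}\Big)^d.\qquad∎$$

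**Proof of (4).** Let $\mathcal D=\{1,\frac12,\dots,2^{-i}\}$, where $i\ge0$ is least with $2^{-i}\le\beta/2$. This set has at most $5L$ elements. For a posterior $p$ with $\kappa=K(p\|\pi)$, let $D(p)$ be the largest element of $\mathcal D$ not exceeding $\kappa$, or $2^{-i}$ if there is none. Then
$$p\in\mathcal B_{D(p)}\qquad\text{and}\qquad D(p)\le\max\{\kappa,\beta/2\}.$$

*Information kept.* List the codewords of Lemma 3 for all $D\in\mathcal D$. Keep $M-1$ entries of the list uniformly at random, or all of them if there are fewer, and add $\pi$. Lemma 3 applies to every posterior with $\kappa\ge\beta/2$, and these posteriors carry information at least $\beta/2$. Proposition 1 gives
$$I_M\gtrsim\min\Big\{1,\frac{M-1}{5L\cdot64^k}\Big\}\,\frac{k\beta}{Q}.$$
If $M/L<64$, take $k=1$ to get $I_M\gtrsim M\beta/(LQ)\ge t\beta$. Otherwise take $k=\min\{Q,\lfloor\log_{64}(M/L)\rfloor\}$. The first factor is then at least $1/10$, and $k/Q\gtrsim t$.

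*Information lost.* Put $\varepsilon=150^2(5L/M)^{2/d}$. If $\varepsilon\le1$, the union over $\mathcal D$ of the codebooks of Lemma 4 has at most $M$ elements. Therefore
$$\beta-I_M\le4\varepsilon\,\mathbb ED(P_X)\le6\varepsilon\beta.$$
The loss never exceeds $\beta$, so in all cases
$$\beta-I_M\lesssim\beta\min\{1,(L/M)^{2/d}\}\asymp\beta/T.\qquad∎$$

We turn to the converse. It combines a mixture of scales, as in the binary examples of [5,6], with an exponential moment bound and a volume argument of the kind used in [13].

**Lemma 5.** *For every integer $J\ge1$ there is a pair with $I=I(X;Y)\ge4^{1-J}/48$ such that, for every $M$,*
$$\frac{I_M}{I}\le\frac{576\ln(1+M/J)}{Q}\qquad\text{and}\qquad1-\frac{I_M}{I}\gtrsim\min\{1,(J/M)^{2/d}\}.$$

*Proof.* Let $V$ be uniform on $[-\frac12,\frac12]^d$. Set $V_0=V_Q=0$ and $U_q=V_q-V_{q-1}$ for $1\le q\le Q$. Then
$$\sum_qU_q=0,\qquad|U_q|\le1,\qquad\mathbb EU=0,\qquad\mathbb E\|U\|^2=d/6.$$
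Independently, draw $N\in\{0,\dots,J-1\}$ with $\mathbb P(N=j)=\gamma4^j$, where $\gamma=3/(4^J-1)$. Define
$$X=(N,V),\qquad P_X(q)=(1+2^{-N}U_q)/Q.$$
The prior is uniform, and $\mathbb E4^{-N}=\gamma J\ge4^{1-J}$.

Since $\varphi''\ge1/2$ on $(0,2]$, scalars $r,r'\in[0,2]$ satisfy
$$K(r\|r')\ge(r-r')^2/4.\tag{5}$$
Together with (3), this gives
$$\frac{\gamma J}{48}\le\frac{\gamma Jd}{24Q}\le I\le\frac{\gamma Jd}{6Q}.\tag{6}$$
Fix a quantizer, write $h$ for $h(X)$, and ignore levels of probability zero.

*Step 1: bounding the information kept.* Let $\mu_m=\mathbb E[2^{-N}V\mid h=m]$. The linear map $V\mapsto U$ has operator norm at most 2, so (3) gives $I(h;Y)\le(4/Q)\,\mathbb E\|\mu_h\|^2$.

Let $Z_m=\langle\mu_m,V\rangle/\|\mu_m\|$, with $Z_m=0$ if $\mu_m=0$. Put
$$x_{jm}=2^j\|\mu_m\|,\qquad W_{jm}=(2x_{jm}Z_m-x_{jm}^2)_+.$$
Then
$$\mathbb E\|\mu_h\|^2=\mathbb E\big[2\langle\mu_h,2^{-N}V\rangle-\|\mu_h\|^2\big]\le\gamma\sum_{j<J}\mathbb E\max_mW_{jm}.$$

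Fix $m$ and $V$. A term $W_{jm}$ is nonzero only if $0<x_{jm}<2Z_m$. If $x$ is the largest such value, the others are among $x/2,x/4,\dots$, and so
$$\sum_jW_{jm}\le\sum_{i\ge0}\big(2^{1-i}xZ_m-4^{-i}x^2\big)=4xZ_m-\tfrac43x^2\le3Z_m^2.$$

By Hoeffding's lemma, $\mathbb Ee^{\lambda Z_m}\le e^{\lambda^2/8}$. Averaging over $\lambda\sim\mathcal N(0,2)$ gives $\mathbb Ee^{Z_m^2}\le\sqrt2$. The function $e^x-1$ is superadditive on $[0,\infty)$, so
$$\sum_j\mathbb E\big(e^{W_{jm}/3}-1\big)\le\sqrt2-1\le1.$$
Finally, $\max_mW_{jm}\le3\ln\big(1+\sum_m(e^{W_{jm}/3}-1)\big)$. Jensen's inequality, over $V$ and a uniform index $j$, yields
$$\sum_{j<J}\mathbb E\max_mW_{jm}\le3J\ln(1+M/J).$$
Thus $I(h;Y)\le12\gamma J\ln(1+M/J)/Q$, and (6) gives the first claim.

*Step 2: bounding the information lost.* Let $U'=(U_1,\dots,U_d)$ and $\nu_m=\mathbb E[2^{-N}U'\mid h=m]$. By (1) and (5),
$$I-I(h;Y)\ge\frac{\gamma}{4Q}\sum_{j<J}\mathbb E\min_m\|U'-2^j\nu_m\|^2.\tag{7}$$

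The map $V\mapsto U'$ has determinant one, so $U'$ has density at most one. A ball of radius $r\sqrt d$ in $\mathbb R^d$ has volume at most $(r\sqrt{2\pi e})^d\le(5r)^d$. Hence the event
$$A=\{\sqrt d/20\le\|U'\|\le\sqrt d\}$$
has probability at least $3/4$.

Put $\delta=\min\{1,(J/M)^{1/d}\}/120$. On $A$, the point $2^j\nu_m$ can be within $\delta\sqrt d$ of $U'$ only if
$$2^j\|\nu_m\|/\sqrt d\in[5/120,\,121/120].$$
For each $m$, this allows at most five values of $j$. Consequently,
$$\sum_{j<J}\mathbb P\Big(\min_m\|U'-2^j\nu_m\|>\delta\sqrt d\Big)\ge\frac{3J}4-5M(5\delta)^d\ge\frac J2.$$
By (7) and (6), the loss is at least $\gamma Jd\,\delta^2/(8Q)\ge\frac34\delta^2I$. ∎

To finish, let $\beta\le1/48$ and take $J=1+\lfloor\log_4(1/(48\beta))\rfloor$. Then $I\ge\beta$, and $L\le J\ln4+\ln48\le6J$. Lemma 5, inequality (2) and the trivial bound $G\le\beta$ give $G\lesssim t\beta$ and $\beta-G\gtrsim\beta/T$. This proves Theorem 1. ∎

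## 4 Analysis of Further Regimes and Criteria

We first determine $G$ without any restriction on $\beta$. We then return to the level count of [5] and to the additive loss studied in [13,14].

### 4.1 Inputs with Arbitrary Information

When $\beta$ is large, posteriors concentrate on few classes and become easier to describe. For $0<s\le1$ and $b\ge 0$, let
$$f_s(b)=\min\{b,\ s(e^b-1)\},$$
and let $F_s$ be the largest convex function below $f_s$ on $[0,\ln Q]$. Equivalently, $F_s(\beta)$ is the infimum of $\mathbb Ef_s(B)$ over finitely supported $B\in[0,\ln Q]$ with mean $\beta$. The function $F_s$ is nondecreasing, and
$$s\beta\le F_s(\beta)\le s(e^\beta-1).\tag{8}$$

**Theorem 2.** *For all $Q,M\ge2$ and $0<\beta\le\ln Q$,*
$$G(Q,M,\beta)\asymp F_t(\beta).$$

If $te^\beta\le1$, the tangent to $t(e^b-1)$ at $\beta$ lies below $f_t$, and the formula becomes $G\asymp t(e^\beta-1)$. The proof needs one more hard pair and one more codebook.

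**Lemma 6.** *Let $X$ be a uniformly random $n$-subset of the classes, and let $Y$ be uniform in $X$. Then $I(X;Y)=\ln(Q/n)$ and $I_M\le(\ln M)/n$.*

*Proof.* The first claim is immediate. For the second, the numbers $r_m(q)=Q\,\mathbb P(Y=q\mid h(X)=m)$ average to one over $q$. By Jensen's and Maclaurin's inequalities,
$$n\,I(h(X);Y)=\mathbb E\ln\prod_{q\in X}r_{h(X)}(q)\le\ln\sum_m\mathbb E\prod_{q\in X}r_m(q)\le\ln M.\qquad∎$$

The next codebook is searched by rejection sampling, as in channel simulation [15].

**Lemma 7.** *Let $R=(\ln M)/6$ and $0<\rho\le1$. Suppose each posterior $p$ is measurably assigned a vector $a=a(p)\in[0,R]^Q$ such that*
$$\sum_qa_q\le R/\rho\qquad\text{and}\qquad\pi_qe^{a_q}\le p_q+\pi_q\ \text{ for all }q.$$
*Then $I_M\ge\frac\rho4\big(\mathbb E\,a_Y(P_X)-8\big)$.*

*Proof.* Form a set $S$ by including each class independently with probability $\rho$. Given $S$, draw $M-1$ independent codewords as follows. For $q\in S$ let $c_q=\pi_qe^{E_q}$, with independent exponential variables $E_q$ of rate 2. For $q\notin S$ let $c_q=\pi_q$. Add $\pi$ to the codebook.

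Fix $p$, and let $A$ be the event $\sum_{q\in S}a_q\le3R$. Call a codeword *good* if $E_q\ge a_q$ for all $q\in S$. Given $S$ in $A$, each random codeword is good with probability at least $e^{-6R}=1/M$. So a good one exists with probability at least $1-(1-1/M)^{M-1}\ge1/2$.

For the first good codeword, each $E_q-a_q$ is again exponential of rate 2. Its conditional expected gain is therefore at least
$$\sum_{q\in S}\big(p_qa_q-2\pi_qe^{a_q}\big)\ge\sum_{q\in S}\big(p_qa_q-2(p_q+\pi_q)\big).$$
As the best gain is never negative,
$$\mathbb E\big[\max_cg(p,c)\mid S\big]\ge\tfrac12\mathbb 1_A\sum_{q\in S}p_qa_q-\sum_{q\in S}(p_q+\pi_q).$$
Since $a_q\le R$, Markov's inequality gives $\mathbb P(A\mid q\in S)\ge1/2$. The expected best gain is thus at least $\frac\rho4\sum_qp_qa_q-2\rho$. Now apply Proposition 1. ∎

*Proof of Theorem 2.* If $\beta\le1/48$, use Theorem 1 and (8). If $t=1$, then $F_t(\beta)=\beta$ and (4) suffices. So assume $\beta>1/48$ and $t<1$. Then $L<4$, and hence $\ln M\le4tQ$.

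*Step 1: the upper bound.* For $b\in[0,\ln Q]$, apply Lemma 6 with $n=\lfloor Qe^{-b}\rfloor\ge Qe^{-b}/2$. The pair has information at least $b$, and its distilled information is at most
$$\min\{b+1,\ 8te^b\}\le22\,(f_t(b)+t).$$
The last inequality is checked separately for $b\le1$ and $b\ge1$.

Now choose $b$ at random from a finitely supported law with mean $\beta$, and include it in the input. The label is uniform for each $b$, so it is independent of $b$. Both bounds therefore average over $b$. By (2) and (8),
$$G\le22\,(F_t(\beta)+t)\lesssim F_t(\beta).$$

*Step 2: a lower bound up to an additive constant.* If $\beta\le26$, then (4) and (8) already give $G\gtrsim F_t(\beta)$. So fix a pair with information $\beta>26$. Put $R=(\ln M)/6$ and $s=R/Q$, so that $6s\le t\le12s$. Define
$$\tilde\pi_q=\max\{\pi_q,1/Q\},\qquad\ell_q(p)=\big(\ln(p_q/\tilde\pi_q)\big)_+,\qquad B=\ell_Y(P_X).$$
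Then $B\in[0,\ln Q]$. By Jensen's inequality,
$$\mathbb EB\ge\beta-\mathbb E\ln(\tilde\pi_Y/\pi_Y)\ge\beta-\ln2\ge\beta-1.$$
We also have $\pi_qe^{\ell_q}\le p_q+\pi_q$ for all $q$, and $e^{\ell_q}\le Qp_q$ whenever $\ell_q>0$.

Take $a_q=f_s(\ell_q)\le\min\{\ell_q,Rp_q\}$. Lemma 7 with $\rho=1$ gives $\mathbb Ef_s(B)\le4I_M+8$.

To compare this with $F_s(\beta)$, let $B'=\min\{B+2,\ln Q\}$. From the definition of $f_s$, we have $f_s(B')\le8(f_s(B)+1)$. There are two cases.

- If $\mathbb P(B\le\ln Q-2)\ge1/2$, then $\mathbb EB'\ge\beta$, so $F_s(\beta)\le\mathbb Ef_s(B')$.
- Otherwise $\mathbb P(B'=\ln Q)\ge1/2$, so $F_s(\beta)\le f_s(\ln Q)\le2\,\mathbb Ef_s(B')$.

Since $f_t\le12f_s$, we conclude that
$$F_t(\beta)\lesssim I_M+1.\tag{9}$$

*Step 3: removing the additive constant.* Put
$$b_0=\min\{\beta-25,\ln(1/s)\},\qquad\rho=se^{b_0},\qquad\xi_q=(\ell_q-b_0)_+.$$
Then $b_0\ge1$, $\rho\le1$ and $\rho\asymp\min\{1,te^\beta\}$. Writing $\xi_Y$ for $\xi_Y(P_X)$, we have $\mathbb E\xi_Y\ge24$. We claim that $I_M\gtrsim\rho$.

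Suppose first that $\mathbb E[\xi_Y\mathbb 1\{\xi_Y\le R\}]\ge12$. Take $a_q=\xi_q\mathbb 1\{\xi_q\le R\}$. Then
$$\sum_qa_q\le\sum_{q:\xi_q>0}e^{\xi_q}\le Qe^{-b_0}=R/\rho,$$
and Lemma 7 gives $I_M\ge\rho$.

Otherwise, $\mathbb E[\xi_Y\mathbb 1\{\xi_Y>R\}]\ge12$. We use Lemma 1 with the present $\tilde\pi$ and $\lambda=\frac25\sqrt{\rho/Q}$. If $\xi_q>R$, then $p_q\ge2\pi_q$ and $e^{\xi_q}\ge\xi_q^3/6\ge R\xi_q^2/6$. Hence
$$u_q^2\ge\frac{p_q^2}{4\tilde\pi_q}=\frac{p_qe^{b_0+\xi_q}}4\ge\frac{\rho Q}{24}\,p_q\xi_q^2.$$
By Cauchy–Schwarz, $\|u\|\ge\frac15\sqrt{\rho Q}\sum_{q:\xi_q>R}p_q\xi_q$. The codebook made of $\pi$ and the codeword of Lemma 1 therefore gives
$$I_M\ge\rho\Big(\frac25\cdot\frac{12}{15}-\frac4{25}\Big)=\frac{4\rho}{25}.$$
This proves the claim.

If $te^\beta\le1$, the claim and (8) give $I_M\gtrsim F_t(\beta)$. If $te^\beta>1$, the claim gives $I_M\gtrsim1$, and (9) finishes the proof. ∎

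### 4.2 The Level Count of Bhatt, Nazer, Ordentlich and Polyanskiy

Let $M^*$ be the least $M$ for which $I_M\ge\eta\beta$ holds for every pair with $Q$ classes and information $\beta$.

**Corollary 1.** *There are universal constants $c,C>0$ such that, for all $Q\ge2$, $0<\beta\le1/48$ and $0<\eta<1$,*
$$L\Big[\Big(1+\frac{c\,\eta}{1-\eta}\Big)^{d/2}-1\Big]\le M^*\le2+L\Big[\Big(1+\frac{C\eta}{1-\eta}\Big)^{d/2}-1\Big].$$

*Proof.* The condition $G\ge\eta\beta$ is equivalent to $G/(\beta-G)\ge\eta/(1-\eta)$. Apply Theorem 1 and solve for $M$. ∎

For every fixed $Q$ and $\eta$, the number of levels thus has exact order $\ln(1/\beta)$. Keeping half of the information takes $\log_2\ln(1/\beta)+O(Q)$ bits, against order $Q\ln\ln(Q/\beta)$ in [5].

### 4.3 The Degrading Cost of Tal and Kartowsky

Let $\Delta(Q,M)$ be the supremum of $I(X;Y)-I_M$ over all pairs with $Q$ classes. Tal [13] and Kartowsky and Tal [14] showed that it decays as $M^{-2/d}$ for fixed $Q$, with constants that depend on $Q$. The lemmas above give the dependence on both parameters.

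**Corollary 2.** *For all $Q,M\ge2$,*
$$\Delta(Q,M)\asymp\ln\frac1{1-M^{-2/(Q-1)}}.$$

*Proof.* With $v=(\ln M)/d$, the right side has order $e^{-2v}+(\ln(1/v))_+$.

For the lower bound, Lemma 5 with $J=1$ gives $\Delta\gtrsim e^{-2v}$. If $v\le1$, Lemma 6 with $n=\lceil\ln M\rceil$ also gives $\Delta\ge\ln(1/v)-2$. Together these suffice.

For the upper bound, suppose first that $M\ge150^d$. Lemma 4 with $D=1$ and $\varepsilon=150^2M^{-2/d}$ gives $\Delta\lesssim e^{-2v}$.

Otherwise $v<6$, and it is enough to show $\Delta\le\ln(1+32/v^2)$. Let $n=\lfloor(\ln M)^2/(4Q)\rfloor$, and note that $(\ln M)^2/(4Q)\ge v^2Q/16$. If $n=0$, then $\Delta\le\ln Q\le\ln(16/v^2)$.

If $n\ge1$, encode $p$ by the probability vector $c$ proportional to $(\lfloor np_q\rfloor+1)_q$. Then $c_q\ge np_q/(n+Q)$, so
$$K(p\|c)\le\ln(1+Q/n)\le\ln(1+32/v^2).$$
There are at most $\binom{n+Q}{n}$ such codewords. This is at most $M$, because $\ln(1+x)\le\sqrt x$ gives
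$$\ln\binom{n+Q}{n}\le n\ln\Big(1+\frac Qn\Big)+Q\ln\Big(1+\frac nQ\Big)\le2\sqrt{nQ}\le\ln M.\qquad∎$$

## 5 Discussion and Conclusion

We have determined, up to universal constants, the information about a multiclass label that an $M$-level representation can always keep. Weak information costs a single factor $\ln(1/\beta)$ in the number of levels, however many classes there are. The classes cost what $Q-1$ Gaussian coordinates would.

Several questions remain. Our constants are not optimized: what is the exact exponential growth rate of $M^*$ in $Q$ for a given $\eta$? The relative loss is matched only for $\beta\le1/48$. Some restriction is necessary, since the loss vanishes when $\beta=\ln Q$ and $M\ge Q$, but how does it behave in between? Finally, our quantizers act on the true posterior. How many labeled examples are needed to reach the same guarantees when the posterior must be learned from a given model class?
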